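# How Stale Must Feedback Be for a Filter to Do Without Randomization?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence observed through a discrete memoryless channel is to be estimated causally, in competition with a finite class of reference filters. Weissman showed that randomized filters can compete even if an antagonist picks each noiseless symbol after seeing the earlier channel outputs, while deterministic filters in general cannot. We delay the antagonist's feedback by $d$ symbols and determine how fast this handicap disappears. Suppose that the channel matrix $\Pi$ is square and invertible, and that no single estimation rule is best for all inputs. Then the limiting minimax regret of deterministic filters, against the worst reference class of any fixed size $N\ge2$, is $\gamma_2(\Pi)^d e^{o(d)}$, where $\gamma_2$ is the factorization norm. The base does not depend on the loss function, and equals $1-\delta$ for a binary symmetric channel with crossover probability $0<\delta<1/2$. The upper bound follows from vector balancing. The main contribution is the matching lower bound, which uses just two deterministic reference filters, chosen according to $d$.**

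***Index Terms*—Compound sequential decisions, delayed feedback, derandomization, factorization norm, linear discrepancy, universal filtering.**

## I. INTRODUCTION

The sequential version of Robbins's compound decision problem [1] asks for causal estimates of an unknown sequence from its noisy components. Van Ryzin [2] showed that a deterministic filter can match the best symbol-by-symbol rule on every individual sequence. Vardeman [3] found that this filter breaks down if the sequence may react to past channel outputs.

Weissman [4] proved that the breakdown is unavoidable. On a binary symmetric channel (BSC) with crossover probability $\delta$, under Hamming loss, every deterministic filter has regret at least $\delta(1-\delta)$ against some such antagonist. Extending [5], he also constructed a randomized filter whose regret relative to any $N$ reference filters is $O(\sqrt{(\ln N)/n})$ against every antagonist.

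The negative result uses the antagonist's knowledge of the very latest outputs, which tells it exactly which rule the filter will apply next. Suppose instead that the last $d$ outputs are still in transit. Their noise is then a private source of randomness for the filter. It is an awkward source, however. The antagonist controls its distribution, the filter does not know that distribution, and the reference filters may depend on the same outputs. We ask how much regret must still be paid for determinism.

The answer is governed by the factorization norm $\gamma=\gamma_2(\Pi)$ of the memoryless channel.

1. If $\Pi$ has full row rank, a deterministic filter attains the bound of [4] up to an additional $O(\sqrt{d+1}\,\gamma^d+1/n)$.
2. If $\Pi$ is square and invertible, and no rule is best for all inputs, there are two deterministic reference filters against which every deterministic filter has regret at least $\gamma^de^{-o(d)}$.
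3. Under the assumptions of item 2, and if $\gamma<1$, the critical delay for recovering regret $n^{-1/2+o(1)}$ is $\ln n/(2\ln(1/\gamma))$.

We know of no earlier bounds for this problem at a positive, finite delay. Play with imperfect randomness has been studied in repeated games [6], [7]. There the source is i.i.d., the opponent cannot influence it, and the value is determined by Shannon entropy.

Mathematically, the closest work is that of Matoušek, Nikolov, and Talwar [8], who showed that $\gamma_2$ approximates *hereditary* discrepancy to within logarithmic factors. Our upper bound is an application of their method, which rests on Banaszczyk's theorem [9], together with the rounding scheme of [10].

Their lower bound does not give ours, for two reasons. Hereditary discrepancy confines the rounding to a chosen set of columns, whereas a filter may compensate for an error at one output string by changing its decision at any other. Also, a bad input string chosen in response to the filter is not enough, since the filter might profit from predicting that string. We need a lower bound for unrestricted rounding, on average under an input distribution fixed in advance. The distinction matters: for some nonsquare channels the regret decays at a strictly faster exponential rate than $\gamma^d$.

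Section II describes the setting, and Section III states the main result. Section IV formulates the rounding problem, and Section V translates its solution into filtering bounds. Section VI proves the rounding lower bound, and Section VII lists what remains open.

## II. THE ANTAGONIST WITH DELAYED FEEDBACK

### A. Filters, Antagonists, and Regret

The input, output, and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. A known memoryless channel maps $x$ to $z$ with probability $\Pi(x,z)$. A deterministic filter produces estimates $\hat X_t(Z^t)$. A randomized filter may also use an independent random variable at each step. For a loss function $\Lambda$, put

$$L^n_{\hat{\boldsymbol X}}=\frac1n\sum_{t=1}^n\Lambda(X_t,\hat X_t).$$

An *antagonist with delay $d$* chooses $X_t$ as a function of $Z^{t-d-1}$ and of private randomness. It knows the filter and the reference class. Delay $0$ is ordinary feedback, and delay $d\ge n$ amounts to an individual sequence. We study

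$$R_n(d,N)=\sup_{|\mathcal G|\le N}\ \min_{\hat{\boldsymbol X}\text{ deterministic}}\ \sup_{\text{antagonists}}\Big[EL^n_{\hat{\boldsymbol X}}-\min_{\hat{\boldsymbol X}'\in\mathcal G}EL^n_{\hat{\boldsymbol X}'}\Big],$$

where the antagonists have delay $d$ and the filters in $\mathcal G$ may be randomized.

A *rule* is a map $s:\mathcal Z\to\hat{\mathcal X}$. Its risk vector is given by

$$\rho_s[x]=\sum_z\Pi(x,z)\Lambda(x,s(z)).$$

We call the loss *nontrivial* if no rule minimizes $\rho_s[x]$ for all $x$ simultaneously. If such a rule exists, using it at every step is optimal against every antagonist.

### B. The Factorization Norm of a Channel

Let $\gamma=\gamma_2(\Pi)$ be the least nonnegative number for which there are Euclidean vectors of norm at most one satisfying

$$\Pi(x,z)=\gamma\langle u_x,v_z\rangle\quad\text{for all }x,z.\tag{1}$$

We use the standard dual formula [11]

$$\gamma=\max_{p,w}\big\|\operatorname{diag}(\sqrt p)\,\Pi\,\operatorname{diag}(\sqrt w)\big\|_{\rm tr}.\tag{2}$$

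Here $p$ and $w$ are distributions on $\mathcal X$ and $\mathcal Z$, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values. If $\Pi_{\max}$ is the largest entry of $\Pi$, then (1) gives

$$\Pi_{\max}\le\gamma\le\max_x\|\Pi(x,\cdot)\|_2\le1.\tag{3}$$

In particular, $\gamma<1$ exactly when no row of $\Pi$ is a point mass.

## III. THE PRICE OF DETERMINISM

Throughout, $c$ and $C$ denote positive constants that do not depend on $n,d,N$.

*Theorem 1:*

1. If $\Pi$ has full row rank, then for all $n,d,N$,

$$R_n(d,N)\le\ell_{\max}\sqrt{\frac{\ln N}{2n}}+C\sqrt{d+1}\,\gamma^d+\frac Cn,\tag{4}$$

where $\ell_{\max}$ is the constant of [4, Theorem 1], which is independent of $n,d,N$.

2. If $\Pi$ is square and invertible and the loss is nontrivial, there is a sequence $\varepsilon_d\to0$ such that, for all $n>d\ge0$,

$$R_n(d,2)\ge c\max\Big\{\gamma^de^{-d\varepsilon_d},\ \frac{\Pi_{\max}^d}{(d+1)^2}\Big\}.\tag{5}$$

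The two reference filters can be taken deterministic and independent of $n$.

*Corollary 1:* Under the assumptions of part 2, for every fixed $N\ge2$ and $\beta>0$,

$$\lim_{d\to\infty}\Big(\limsup_{n\to\infty}R_n(d,N)\Big)^{1/d}=\gamma,\tag{6}$$

$$R_n(\lfloor\beta\ln n\rfloor,N)=n^{-\min\{1/2,\ \beta\ln(1/\gamma)\}+o(1)}.\tag{7}$$

*Remarks:*

- Consider additive noise on $\mathbb Z_m$, and let $\chi_0,\ldots,\chi_{m-1}$ be the values of its characteristic function. Then $\gamma=\frac1m\sum_j|\chi_j|$. Uniform weights in (2) give one inequality, and Fourier inversion gives a matching factorization.
- For the BSC with $0<\delta<1/2$, this gives $\gamma=\Pi_{\max}=1-\delta$. Under Hamming loss the limiting regret therefore lies between $c(1-\delta)^d/(d+1)^2$ and $C\sqrt{d+1}\,(1-\delta)^d$.
- Neither of the bounds on $\gamma$ in (3) gives the right base in general. For noise uniform on $\{0,1\}\subset\mathbb Z_3$ they are $1/2$ and $1/\sqrt2$, while $\gamma=2/3$.
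- Under the assumptions of part 2, a single input with a deterministic output forces regret at least $c/(d+1)^2$. This applies to the Z-channel under Hamming loss.
- Full row rank alone does not suffice for part 2. Appendix B gives a counterexample.

## IV. ROUNDING THROUGH A PRODUCT CHANNEL

We use Banaszczyk's theorem [9] in the following form. If $\mathcal K$ is a closed convex set of standard Gaussian measure at least $1/2$, then any finitely many vectors of norm at most one have a signed sum in $5\mathcal K$.

Strings are written in boldface. The symbols $u_{\mathbf x}$ and $v_{\mathbf z}$ denote tensor products of the single-letter vectors.

*Lemma 1:* Let $k\ge1$, and let $F(\mathbf z)$ be a distribution on $\hat{\mathcal X}$ for each $\mathbf z\in\mathcal Z^k$. There is a map $f:\mathcal Z^k\to\hat{\mathcal X}$ such that, for all $\mathbf x$ and $a$,

$$\Big|\sum_{\mathbf z}\Pi^{\otimes k}(\mathbf x,\mathbf z)\big(1_{\{f(\mathbf z)=a\}}-F(\mathbf z)[a]\big)\Big|\le C\sqrt k\,\gamma^k.$$

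*Proof:* At arbitrarily small cost we may assume that all entries of $F$ are multiples of $2^{-j}$, for some $j\ge1$. For each $\mathbf z$, an even number of entries are odd multiples. Pair them, and associate with a pair $(a,a')$ the vector $v_{\mathbf z}\otimes(\mathbf e_a-\mathbf e_{a'})$, where $\mathbf e_a$ is a standard basis vector. Its norm is at most $\sqrt2$.

By a union bound, the set

$$\Big\{\xi:\ |\langle u_{\mathbf x}\otimes\mathbf e_a,\xi\rangle|\le\sqrt{2\ln(4|\mathcal X|^k|\hat{\mathcal X}|)}\ \text{ for all }\mathbf x,a\Big\}$$

has Gaussian measure at least $1/2$. Take signs from Banaszczyk's theorem, and move mass $2^{-j}$ within each pair in the indicated direction. Every $F(\mathbf z)$ remains a distribution, and its entries become multiples of $2^{-(j-1)}$. By (1), each sum $\sum_{\mathbf z}\Pi^{\otimes k}(\mathbf x,\mathbf z)F(\mathbf z)[a]$ changes by at most $C2^{-j}\sqrt k\,\gamma^k$. Repeat until $j=0$ and add the errors. □

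For the converse, write $T=\Pi^{\otimes d}$ and

$$\|Th\|_\mu=\sum_{\mathbf x}\mu(\mathbf x)\Big|\sum_{\mathbf z}T(\mathbf x,\mathbf z)h(\mathbf z)\Big|.$$

*Theorem 2:* Let $\Pi$ be square and invertible. Let $\mathcal E\subset[0,\infty)$ be a finite set containing $0$, and let $\alpha>0$ lie outside $\mathcal E-\mathcal E$. There are $c>0$ and $\varepsilon_d\to0$ with the following property. For every $d$ there are a set $A\subseteq\mathcal Z^d$ and a distribution $\mu$ on $\mathcal X^d$ such that

$$\min_{f:\mathcal Z^d\to\mathcal E}\|T(f-\alpha1_A)\|_\mu\ge c\max\Big\{\gamma^de^{-d\varepsilon_d},\ \frac{\Pi_{\max}^d}{d+1}\Big\}.\tag{8}$$

Take $\mathcal E=\{0,1\}$ and $\alpha=1/2$. Lemma 1 and Theorem 2 then show that, for invertible $\Pi$, the *linear discrepancy*

$$\max_{F:\mathcal Z^d\to[0,1]}\ \min_{f:\mathcal Z^d\to\{0,1\}}\|T(f-F)\|_\infty$$

equals $\gamma^de^{o(d)}$. We prove Theorem 2 in Section VI, after deriving its consequences for filtering.

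## V. BETWEEN ROUNDING AND FILTERING

### A. The Deterministic Filter

*Proof of Theorem 1, part 1:* By [4, Theorem 1], for a channel of full row rank and any class of at most $N$ filters, some randomized filter has regret at most $\ell_{\max}\sqrt{(\ln N)/(2n)}$ against every antagonist with undelayed feedback. This includes all antagonists with delay $d$.

At time $t$, let $k=\min\{t,d+1\}$. For each fixed $z^{t-k}$, the distribution of this filter's estimate is a function of the last $k$ outputs. Round that function by Lemma 1. This defines a deterministic filter.

Condition on $Z^{t-k}$ and on the antagonist's private randomness. The last $k$ inputs, including $X_t$, are then fixed, and their outputs follow the corresponding row of $\Pi^{\otimes k}$. Hence rounding changes the expected loss at time $t$ by at most $C\sqrt k\,\gamma^k$.

If $\gamma<1$, the changes at times $t\le d$ have a bounded sum. If $\gamma=1$, each is at most $C\sqrt{d+1}$. Averaging over $t$ gives (4). □

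### B. Two Reference Filters and an Antagonist

Call a rule *Bayes* for a prior $\pi$ if it minimizes $\langle\pi,\rho_s\rangle$. Under a nontrivial loss, some prior $\pi$ of full support has two Bayes rules with different risk vectors. Otherwise, by connectedness, one risk vector would be optimal throughout the interior of the simplex, and hence at all its vertices.

The difference of these two risk vectors is nonzero and orthogonal to $\pi$, so it is not a constant vector. We can therefore choose $\nu$, with coordinates summing to zero, such that $\langle\nu,\rho_s\rangle$ is not constant over the Bayes rules for $\pi$. Let $s_0$ minimize it and $s_1$ maximize it among those rules. After scaling $\nu$ down, $\pi+\nu$ and $\pi-\nu$ are priors for which $s_0$ and $s_1$, respectively, are Bayes. Define

$$e(s)=\langle\pi+\nu,\rho_s-\rho_{s_0}\rangle.$$

Then $e(s)\ge0$ for every rule, $e(s_0)=0$, and $e(s_1)>0$.

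*Proof of Theorem 1, part 2:* Let $\mathcal E$ be the range of $e$. Choose $\lambda\in(0,1)$ so that $\alpha=\lambda e(s_1)\notin\mathcal E-\mathcal E$, and take $A,\mu$ from Theorem 2. Divide time into periods of length $d+1$, and fix any deterministic filter.

In each period the antagonist draws its first $d$ inputs $\mathbf x$ from $\mu$, independently of the past. During these steps both reference filters use the Bayes estimate under $\mu$, given the outputs seen so far in the period. No filter has smaller expected loss at these steps.

At the last step of the period, reference filter 0 applies $s_0$. Reference filter 1 applies $s_1$ if the preceding $d$ outputs form a string in $A$, and applies $s_0$ otherwise.

By this step the antagonist has received all outputs from earlier periods. It therefore knows the map $\mathbf z\mapsto s_{\mathbf z}$ by which the competing filter selects its rule from the $d$ unseen outputs. It computes

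$$\Delta=\sum_{\mathbf z}T(\mathbf x,\mathbf z)\Big[\rho_{s_{\mathbf z}}-\rho_{s_0}-\lambda1_A(\mathbf z)(\rho_{s_1}-\rho_{s_0})\Big]$$

and sends a symbol $x$ maximizing $\Delta[x]$. This coordinate is the filter's conditional expected loss minus the $(1-\lambda,\lambda)$-weighted average of the reference filters' conditional expected losses.

Both $s_0$ and $s_1$ are Bayes for $\pi$, so $\langle\pi,\Delta\rangle\ge0$. With $\pi_{\min}$ the smallest entry of $\pi$, it follows that

$$\max_x\Delta[x]\ge\pi_{\min}\|\Delta\|_\infty\ge\pi_{\min}|\langle\pi+\nu,\Delta\rangle|=\pi_{\min}\big|T(f-\alpha1_A)(\mathbf x)\big|,$$

where $f(\mathbf z)=e(s_{\mathbf z})$. The function $f$ is determined by earlier periods and is thus independent of $\mathbf x$. Each complete period therefore contributes at least $\pi_{\min}$ times the right side of (8).

There are at least $n/(2(d+1))$ complete periods, and an incomplete period contributes a nonnegative amount. The better reference filter does at least as well as the weighted average. This proves (5). □

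*Proof of Corollary 1:* Equation (6) is immediate. For (7), it remains to show that $R_n(d,2)\ge c/\sqrt n$, which is a standard two-point argument.

Use the constant rules $s_0,s_1$ as reference filters, and i.i.d. inputs with law $\pi\pm\epsilon\nu$. For $\epsilon$ a small constant times $n^{-1/2}$, Pinsker's inequality puts the two output laws within total variation distance $1/2$. Any rule has nonnegative excess risk over $s_0$ under the first prior, and over $s_1$ under the second. These two excess risks sum to at least $\epsilon e(s_1)$. Hence one of the two input laws forces regret at least $\epsilon e(s_1)/4$. □

## VI. A TARGET THAT CANNOT BE ROUNDED

The set $A$ will be a subset of a random code. We first show that an accurate rounding can place almost no mass outside the code. We then show, by counting, that not all subsets of the code can have accurate roundings.

Three ideas are borrowed. The code is analyzed in a typical subspace, as in coding for pure quantum states [12]. Mass outside the code is controlled by a dual certificate, as in nonnegative sparse recovery [13]. The count uses Maurey's sampling argument [14].

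### A. Reduction to a Type Class

The next lemma is the only place in this section where invertibility is used.

*Lemma 2:* For every type class $\mathcal T\subseteq\mathcal Z^d$ and distribution $\mu_0$ on $\mathcal X^d$, there is a distribution $\mu$ such that

$$\|T(h1_{\mathcal T})\|_{\mu_0}\le C(d+1)^2\|Th\|_\mu$$

for every $h$ that is nonnegative outside $\mathcal T$. If $\mathcal T$ consists of a constant string, the factor improves to $C(d+1)$.

*Proof:* Let $\tau$ be the type, and put

$$Q(\mathbf z)=\sum_{b\in\mathcal Z}\Big(\sum_{i=1}^d(1_{\{z_i=b\}}-\tau_b)\Big)^2.$$

This function vanishes on $\mathcal T$ and is at least one elsewhere. It is a sum of $|\mathcal Z|d^2$ products, each of at most two bounded single-coordinate functions.

For any function $g$ on $\mathcal Z$, we have $\Pi\operatorname{diag}(g)=(\Pi\operatorname{diag}(g)\Pi^{-1})\Pi$. Applying this in the coordinates involved in each product gives $T\operatorname{diag}(Q)=BT$, where the absolute row sums of $B$ are at most $Cd^2$. Pointwise,

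$$0\le T(h1_{\mathcal T^c})\le T(Qh)=BTh.$$

Thus $|T(h1_{\mathcal T})|\le(I+|B|)|Th|$, with absolute values taken entrywise. Take $\mu$ proportional to $\mu_0(I+|B|)$.

For the constant string $(b,\ldots,b)$, use $Q(\mathbf z)=\sum_i1_{\{z_i\ne b\}}$ instead. □

Let $\omega>0$ be the distance between $\mathcal E$ and $\mathcal E-\alpha$. Choose $x,b$ with $\Pi(x,b)=\Pi_{\max}$. Take $A=\mathcal T=\{(b,\ldots,b)\}$, and let $\mu_0$ be the point mass at $(x,\ldots,x)$. For every $f:\mathcal Z^d\to\mathcal E$,

$$\|T((f-\alpha1_A)1_{\mathcal T})\|_{\mu_0}\ge\omega\Pi_{\max}^d.$$

Lemma 2 now gives the second bound in (8), for every $d$. It remains to prove the first bound for large $d$.

### B. A Balanced Factorization

*Lemma 3:* There are distributions $p$ on $\mathcal X$ and $w$ on $\mathcal Z$, unit vectors $u_x,v_z$ indexed by their supports, and a positive definite matrix $\Gamma$ of trace one, such that (1) holds on the supports and

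$$\sum_xp_xu_xu_x^\top=\sum_zw_zv_zv_z^\top=\Gamma.\tag{9}$$

Moreover, no two of the vectors $v_z$ are parallel.

*Proof:* Take maximizers $p,w$ in (2), and restrict $\Pi$ to their supports. Let $O_1\Sigma O_2^\top$ be a compact singular value decomposition of the weighted matrix. Put $O=O_1O_2^\top$, which has operator norm one.

By (2), the bilinear form $\sum_{x,z}a_x\Pi(x,z)O(x,z)b_z$ is at most $\gamma$ on unit vectors $a,b$. It equals $\gamma$ at $(\sqrt p,\sqrt w)$. The first-order conditions at this maximum give

$$(O_1\Sigma O_1^\top)_{xx}=\gamma p_x,\qquad(O_2\Sigma O_2^\top)_{zz}=\gamma w_z.$$

Consequently

$$u_x=\frac{\Sigma^{1/2}O_1^\top\mathbf e_x}{\sqrt{\gamma p_x}},\qquad v_z=\frac{\Sigma^{1/2}O_2^\top\mathbf e_z}{\sqrt{\gamma w_z}}$$

are unit vectors satisfying (1) and (9), with $\Gamma=\Sigma/\gamma$. If $v_z=\pm v_{z'}$, transfer the weight of $z'$ to $z$. This preserves (9). □

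Put $H=-\operatorname{tr}(\Gamma\ln\Gamma)$. If $H=0$, the vectors are one-dimensional, so $\gamma=\Pi_{\max}$ and we are done. Assume $H>0$, and let

$$\theta=\max_{z\ne z'}|\langle v_z,v_{z'}\rangle|<1.$$

### C. The Code and Its Certificate

Fix $0<\eta<H/2$. All asymptotics below are for $d\to\infty$ with $\eta$ fixed. Set

$$M=\lfloor e^{d(H-2\eta)}\rfloor,\qquad D=e^{d(H+\eta)},\qquad J=(d+1)^{|\mathcal Z|}.$$

Let $P$ be the projection onto the eigenspaces of $\Gamma_d=\Gamma^{\otimes d}$ with eigenvalues in $[1/D,\ e^{-d(H-\eta)}]$. Let $\mathcal T$ be a most probable type class under $w^{\otimes d}$. The uniform distribution on $\mathcal T$ is pointwise at most $Jw^{\otimes d}$. For strings in $\mathcal T$, define

$$\varphi_{\mathbf z}=Pv_{\mathbf z},\qquad K(\mathbf z,\mathbf z')=\langle\varphi_{\mathbf z},\varphi_{\mathbf z'}\rangle.$$

Since $P$ commutes with coordinate permutations, $K(\mathbf z,\mathbf z)$ has a constant value $\kappa$ on $\mathcal T$. We have $1-\kappa\le J\operatorname{tr}[(I-P)\Gamma_d]$. This is exponentially small, by Hoeffding's inequality for i.i.d. draws from the spectrum of $\Gamma$. The Cauchy–Schwarz inequality gives

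$$|K(\mathbf z,\mathbf z')|\le\theta^{\operatorname{dist}(\mathbf z,\mathbf z')}+1-\kappa,\tag{10}$$

where dist is Hamming distance. For $\mathbf c$ uniform on $\mathcal T$, (9) gives

$$EK(\mathbf c,\mathbf z)^2\le J\langle\varphi_{\mathbf z},\Gamma_d\varphi_{\mathbf z}\rangle\le Je^{-\eta d}/M.\tag{11}$$

The left side is at least $\kappa^2/|\mathcal T|$. Hence

$$M/|\mathcal T|\le e^{-\eta d+o(d)}.\tag{12}$$

*Lemma 4:* For all large $d$, there are a set $\mathcal C\subseteq\mathcal T$ with $M/2\le|\mathcal C|\le M$ and a vector $\psi$ in the range of $P$ with the following properties.

(a) The Gram matrix $G$ of $\{\varphi_{\mathbf z}:\mathbf z\in\mathcal C\}$ satisfies $\|G-\kappa I\|_F^2\le M/d$, in Frobenius norm.

(b) $\|\psi\|\le2\sqrt M$.

(c) On $\mathcal T$ we have $\langle\psi,\varphi_{\mathbf z}\rangle=g_0(\mathbf z)+g_1(\mathbf z)+g_2(\mathbf z)$, where

$$g_0=\kappa\ \text{ on }\mathcal C,\qquad g_0\le\kappa-\tfrac{1-\theta}2\ \text{ off }\mathcal C,$$

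$$\sum_{\mathbf z}|g_1(\mathbf z)|\le M/d^2,\qquad\max_{\mathbf z}|g_2(\mathbf z)|\le2/d^2.$$

The proof is a random-coding argument, given in Appendix A.

### D. Proof of Theorem 2

Write $p(\mathbf x)=\prod_ip_{x_i}$. On the support of this distribution put $y_{\mathbf x}=P\Gamma_d^{-1}u_{\mathbf x}$, so that $\|y_{\mathbf x}\|\le D$. By (9) and Lemma 4(b),

$$\sum_{\mathbf x}p(\mathbf x)|\langle\psi,y_{\mathbf x}\rangle|\le\langle\psi,\Gamma_d^{-1}\psi\rangle^{1/2}\le2\sqrt{MD}\le2D.$$

There is therefore a distribution $\mu_0$ with

$$p(\mathbf x)\Big(1+\frac{|\langle\psi,y_{\mathbf x}\rangle|}{2D}\Big)\le2\mu_0(\mathbf x).\tag{13}$$

Let $\zeta=e^{-4\eta d}$, and note that $D\zeta\le2Me^{-\eta d}$. Suppose, for a contradiction, that for every $A\subseteq\mathcal C$ there is $f_A:\mathcal T\to\mathcal E$ such that $h_A=f_A-\alpha1_A$, extended by zero outside $\mathcal T$, satisfies

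$$\|Th_A\|_{\mu_0}\le\zeta\gamma^d.\tag{14}$$

The functions $h_A$ are uniformly bounded. By (1) and (9), $\sum_{\mathbf x}p(\mathbf x)T(\mathbf x,\mathbf z)u_{\mathbf x}=\gamma^d\Gamma_dv_{\mathbf z}$. It follows that

$$\xi_A:=\sum_{\mathbf z\in\mathcal T}h_A(\mathbf z)\varphi_{\mathbf z}=\gamma^{-d}\sum_{\mathbf x}p(\mathbf x)\,(Th_A)(\mathbf x)\,y_{\mathbf x}.\tag{15}$$

We attach three labels to each $A$, each having only $e^{o(M)}$ possible values.

*First label: the values of $f_A$ outside the code.* The function $q(\mathbf z)=\sum_{\mathbf x}p(\mathbf x)T(\mathbf x,\mathbf z)$ is constant on $\mathcal T$. Because $0\le T\le\gamma^d$ entrywise,

$$q(\mathbf z)\ge\gamma^{-d}\sum_{\mathbf x}p(\mathbf x)T(\mathbf x,\mathbf z)^2=\gamma^d\langle v_{\mathbf z},\Gamma_dv_{\mathbf z}\rangle\ge\kappa\gamma^d/D.$$

Thus (13) and (14) give $\kappa|\sum_{\mathbf z}h_A(\mathbf z)|\le2D\zeta$. Together with (15), they also give $|\langle\psi,\xi_A\rangle|\le4D\zeta$.

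Let $W_A=\sum_{\mathbf z\in\mathcal T\setminus\mathcal C}f_A(\mathbf z)$. Since $h_A=f_A\ge0$ on $\mathcal T\setminus\mathcal C$, Lemma 4(c) yields

$$6D\zeta\ge\sum_{\mathbf z\in\mathcal T}h_A(\mathbf z)\big(\kappa-\langle\psi,\varphi_{\mathbf z}\rangle\big)\ge\Big(\frac{1-\theta}2-\frac2{d^2}\Big)W_A-O(M/d^2).$$

Hence $W_A=O(M/d^2)$. As $\mathcal E$ is finite, $f_A$ has only $O(M/d^2)$ nonzero values outside $\mathcal C$. The number of possible restrictions of $f_A$ to $\mathcal T\setminus\mathcal C$ is therefore at most

$$(|\mathcal E||\mathcal Z|^d)^{O(M/d^2)}=e^{o(M)}.$$

This restriction is the first label.

*Second label: an approximation of $\xi_A$.* By (13)–(15), $\xi_A$ is a convex combination of the vectors $\pm2\zeta y_{\mathbf x}$. Average $k=\lceil M/d^2\rceil$ independent samples from this combination. The expected squared distance of the average from $\xi_A$ is at most

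$$4\zeta^2D^2/k\le16Md^2e^{-2\eta d}\le M/d.$$

Some such average is thus within $\sqrt{M/d}$ of $\xi_A$. Take it as the second label. There are at most $(2|\mathcal X|^d)^k=e^{o(M)}$ possibilities.

*Third label: the poorly conditioned directions.* Let $\mathcal V\subseteq\mathbb R^{\mathcal C}$ be spanned by the eigenvectors of $G$ with eigenvalues below $1/2$. Lemma 4(a) gives $\dim\mathcal V=O(M/d)$. The projection of $h_A|_{\mathcal C}$ onto $\mathcal V$ lies in a fixed ball of radius $O(\sqrt M)$. This ball can be covered by

$$(C\sqrt d)^{\dim\mathcal V}=e^{o(M)}$$

balls of radius $\sqrt{M/d}$. The third label names one that contains the projection.

There are $2^{|\mathcal C|}$ sets $A$, so at least $2^{|\mathcal C|}e^{-o(M)}$ of them share all three labels. For large $d$, this exceeds the size of a Hamming ball of radius $|\mathcal C|/4$. Two sets $A,A'$ with identical labels therefore satisfy $|A\triangle A'|\ge M/8$.

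Put $g=h_A-h_{A'}$. By the first label, $g$ is supported on $\mathcal C$. By the second,

$$g^\top Gg=\|\xi_A-\xi_{A'}\|^2\le4M/d.$$

By the third, the projection of $g$ onto $\mathcal V$ has squared norm at most $4M/d$. Hence

$$\|g\|^2\le4M/d+2g^\top Gg\le12M/d.$$

But $|g|\ge\omega$ on $A\triangle A'$, so $\|g\|^2\ge\omega^2M/8$. For large $d$ this is a contradiction.

Consequently, for some $A\subseteq\mathcal C$, every $f:\mathcal Z^d\to\mathcal E$ satisfies

$$\|T((f-\alpha1_A)1_{\mathcal T})\|_{\mu_0}>e^{-4\eta d}\gamma^d.$$

Outside $\mathcal T$ we have $f-\alpha1_A=f\ge0$. Lemma 2 therefore supplies one distribution $\mu$ such that, for all $f$,

$$\|T(f-\alpha1_A)\|_\mu\ge\frac{e^{-4\eta d}\gamma^d}{C(d+1)^2}.$$

Since $\eta$ can be arbitrarily small, this proves the first bound in (8). For each $d$, use whichever of the two constructions gives the larger bound. □

## VII. CONCLUSION

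For invertible memoryless channels and nontrivial losses, no finite feedback delay lets deterministic filters compete with every pair of reference filters. The regret that remains has exponential base exactly $\gamma_2(\Pi)$, whatever the loss. This gives the factorization norm of a channel an operational meaning.

Our reference filters depend on the delay. For a fixed class, such as the symbol-by-symbol rules, (4) still applies, but we have not shown that its exponent is optimal. We have also not determined the subexponential factor, or the exponent for nonsquare channels and for the channels with memory allowed in [4].

## APPENDIX

### A. Proof of Lemma 4

Draw $\mathbf c_1,\ldots,\mathbf c_M$ independently and uniformly from $\mathcal T$. Let $r=\lceil\sqrt d\rceil$, and let $b=e^{o(d)}$ be the size of a Hamming ball of radius $2r$ in $\mathcal Z^d$. Call an index $j$ *isolated* if no other draw lies within distance $2r$ of $\mathbf c_j$. Define

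$$\mathcal C=\{\mathbf c_j:j\text{ is isolated}\},\qquad\psi=\sum_{j=1}^M(\varphi_{\mathbf c_j}-E\varphi_{\mathbf c_j}).$$

By (12), the expected number of nonisolated indices is at most $M^2b/|\mathcal T|\le Me^{-\eta d+o(d)}$. With probability tending to one, there are at most $M/(bd^2)$ of them, and then $|\mathcal C|\ge M/2$.

By (11), $E\sum_{j\ne j'}K(\mathbf c_j,\mathbf c_{j'})^2\le MJe^{-\eta d}$. So (a) holds with probability tending to one. Also $E\|\psi\|^2\le M$, so (b) holds with probability at least $3/4$.

For (c), split $K=K_0+K_1$, where $K_0$ retains the pairs at distance at most $r$. Let $g_0(\mathbf z)$ and $g_1(\mathbf z)$ be the sums of $K_0(\mathbf c_j,\mathbf z)$ over the isolated and the nonisolated indices, respectively.

At most one term of $g_0(\mathbf z)$ is nonzero. Thus $g_0=\kappa$ on $\mathcal C$. Off $\mathcal C$, (10) gives $g_0\le\theta+1-\kappa\le\kappa-(1-\theta)/2$ for large $d$. Each nonisolated index contributes at most $b$ to $\sum_{\mathbf z}|g_1(\mathbf z)|$, which gives the bound on $g_1$.

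The remainder is

$$g_2(\mathbf z)=\sum_{j=1}^M\big(K_1(\mathbf c_j,\mathbf z)-EK_1(\mathbf c_j,\mathbf z)\big)-M\,EK_0(\mathbf c_1,\mathbf z).$$

For large $d$, its last term has absolute value at most $Mb/|\mathcal T|\le d^{-2}$. The summands are independent and centered. By (10) they are bounded by $2(\theta^r+1-\kappa)\le d^{-6}$, and by (11) their total variance is at most $Je^{-\eta d}\le d^{-8}$.

By Bernstein's inequality, their sum exceeds $d^{-2}$ in absolute value with probability at most $2e^{-3d^4/8}$. A union bound over at most $|\mathcal Z|^d$ strings gives the bound on $g_2$ with probability tending to one. All the required properties therefore hold simultaneously with positive probability. □

### B. A Nonsquare Channel With a Different Exponent

Append to each BSC output an independent coin that shows heads with probability $1/5$. Assume $0<\delta<1/2$ and Hamming loss. The resulting $2\times4$ channel has full row rank, the loss is nontrivial, and $\gamma\ge\Pi_{\max}>2/5$.

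The outcomes of $k$ coins have probabilities $4^j5^{-k}$, with multiplicities $\binom kj$. Let $k\ge4$, omit $j=0$, and list the probabilities in increasing order, in units of $4\cdot5^{-k}$. Each is an integer at most one more than the sum of its predecessors. Hence every multiple of this unit in $[0,1]$ is the probability of some event.

Now repeat the proof of (4), replacing Lemma 1 by the following rounding. For each value of the last $k$ BSC outputs, average the randomized filter's probability of estimating 1 over the accompanying coins. Choose a coin event whose probability is within $4\cdot5^{-k}$ of this average, and estimate 1 exactly on that event. The rounding error is $O(5^{-k})$. Thus $\limsup_nR_n(d,N)=O(5^{-d})$, which is exponentially smaller than $\gamma^d$.
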